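# Hidden confounding, feedback and model inclusion for continuous time Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study partly observed jump processes with bounded intensities whose components interact along a directed, possibly cyclic graph. The number of states is not restricted. We ask when every observed law of one graph can be reproduced by another, up to an arbitrarily small error in total variation. We give a complete answer when the first graph is arbitrary and the second has no pair of observed nodes that is both confounded and joined by arrows in both directions. Inclusion then holds if and only if the second graph retains every arrow and treats each connected component of the confounding in one of two ways: it keeps all the confounded sets, or it lets every node see the whole component and all its parents. The same criterion is valid if either graph has disjoint confounded sets. In these cases, if the criterion fails, a typical law of the first graph, in the sense of Baire category, cannot be reproduced under any bound on the intensities. In particular, among graphs with no two-cycle between observed nodes, the arrows and confounded sets of the true graph form the least explanation of a typical law. The proofs use jump times as challenges in interactive tests.

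2020 *Mathematics Subject Classification*: Primary 62H22; Secondary 60J27, 62D20, 94A17.

*Key words and phrases*: continuous time Bayesian networks, hidden variables, feedback, observational dominance, local independence graphs.

## 1. Introduction

**Background.** Composable Markov processes [19], also called continuous time Bayesian networks (CTBN), and marked point processes [7] describe causal systems with feedback. Niemiro [16] treats them in a common framework and determines which conditional independences follow from the graph. For fully observed CTBNs, the law determines the graph up to vacuous arrows [17]. With hidden nodes this is no longer clear, because dependence between two observed processes may come from a common cause or from their reactions to each other.

For stochastic processes, this ambiguity has mainly been examined through separation criteria. Mogensen and Hansen [15] characterised the graphs with the same $\mu$-separations, and Mogensen [14] showed that deciding this equivalence is coNP-complete. Criteria involving segments of trajectories are studied in [12, 11]. Hidden variables, however, impose constraints other than independence. Separation therefore does not settle whether one graph explains everything that another explains.

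For static networks this is the problem of *observational dominance* [8]. Ansanelli, Wolfe and Spekkens [2] solve it for three observed variables and partly for four. When interventions are allowed, they show that dominance reduces to inclusion of arrows and of confounded sets [1]. Equivalence of linear non-Gaussian models is characterised in [6].

**Contribution and outline.** We consider observational dominance in continuous time, for any number of nodes. The main result is Theorem 2.2. For the pairs of graphs to which it applies, feedback can replace confounding only on a whole connected component at once. Adding hidden variables never replaces an arrow, and no fixed increase of the intensities helps. Corollary 2.4 describes the explanations of a single typical law. Without two-cycles, passive observation gives the same structural order that is obtained from interventions in the static case.

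The sufficient condition in Theorem 2.2 and the obstructions in Theorem 2.3 hold for all graphs. They decide equality of models in general (Corollary 2.5). They do not decide every inclusion, and Example 2.8 gives a pair left open. Our distinguishing CTBNs have time-dependent intensities, as permitted in [16], and many states. We make no claim for state spaces of a prescribed finite size.

Section 2 states the results and contains the graph-theoretic arguments. Section 3 proves sufficiency. Section 4 reduces necessity to finite games, which are constructed in Section 5. The games adapt known ideas from cryptography: commitment by separated parties [3], list decoding of inner products [9], extraction from two challenges [18], and sampling from a long random string [13]. The entropy estimate is related to [10] and to the inference of common ancestors in [20].

## 2. Networks with hidden nodes

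**Definitions.** Let $\mathcal G$ be a finite directed graph, possibly cyclic, whose nodes are divided into a set $\mathcal O$ of *observed* nodes and a set of *hidden* nodes. Time runs over $[0,1]$.

In a *$\mathcal G$-process*, the nodes have independent Poisson clocks of finite rates and independent initial states. When the clock of $v$ rings at time $t$, the state $X_v$ is redrawn from a distribution depending on $t$ and on the trajectories of $v$ and its parents before $t$. The state may remain unchanged. Observed nodes take values in $\{0,1,\dots\}$ and start at $0$. Hidden nodes have arbitrary standard Borel state spaces.

The process has *speed* $\lambda$ if all observed clocks have rate $\lambda$. By uniformisation, this includes every CTBN with such an initial distribution whose observed nodes have total jump intensities at most $\lambda$.

Let $\mathcal M_\lambda(\mathcal G)$ be the closure of the set of laws of $\mathbf X_{\mathcal O}$ for $\mathcal G$-processes of speed $\lambda$. Closures and distances refer to total variation, $\sup_E|P(E)-Q(E)|$. The sets $\mathcal M_\lambda(\mathcal G)$ increase with $\lambda$. We put
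$$\mathcal M(\mathcal G)=\bigcup_{\lambda>0}\mathcal M_\lambda(\mathcal G).$$

**Graph terminology.** A directed path is *concealed* if all its inner nodes, if any, are hidden. For $v\in\mathcal O$, let $\mathrm{pa}[v]$ consist of $v$ and the observed nodes with a concealed path to $v$. Write $\mathrm{pa}[S]=\bigcup_{v\in S}\mathrm{pa}[v]$.

The *reach* of a hidden node is the set of observed nodes to which it has a concealed path. The maximal reaches with at least two elements are the *confounded sets*, and their family is $\mathcal F$. The pair $(\mathrm{pa},\mathcal F)$ is the *projection* of $\mathcal G$; compare [8]. Arrows and two-cycles between observed nodes always refer to the projection.

For $J\subseteq\mathcal O$, link $F_1,F_2\in\mathcal F$ if $F_1\cap F_2\cap J\ne\emptyset$. Taking the union of each connected class gives a family denoted $\mathcal F/J$. Thus $\mathcal F/\emptyset=\mathcal F$. The members of $\mathcal F/\mathcal O$ are the *districts*.

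Let $\mathcal G'$ be a second graph with the same observed nodes and projection $(\mathrm{pa}',\mathcal F')$. We use the following terms.

- A set $F\in\mathcal F$ is *covered* if it is contained in a member of $\mathcal F'$.
- A set $S\subseteq\mathcal O$ is *public* if $\mathrm{pa}[S]\subseteq\mathrm{pa}'[v]$ for every $v\in S$.
- Two nodes are *doubly linked* in $\mathcal G'$ if they form a two-cycle there and belong to a common member of $\mathcal F'$.
- A *chain* is a sequence of distinct sets $B_1,\dots,B_r\in\mathcal F$ such that $B_1$ is not public and consecutive sets intersect.

Every subset of a public set is public.

**Characterisation of inclusion.** Our criterion, which can be checked in polynomial time, is the following.

**(2.1)** *For every $v$ we have $\mathrm{pa}[v]\subseteq\mathrm{pa}'[v]$, and every district of $\mathcal G$ either is public or has all its confounded sets covered.*

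Inclusion will fail in a strong sense. We say that $\mathcal G$ *escapes* $\mathcal G'$ if both of the following hold.

- (E1) For all $\lambda,\lambda'>0$, the set $\mathcal M_\lambda(\mathcal G)\cap\mathcal M_{\lambda'}(\mathcal G')$ is nowhere dense in $\mathcal M_\lambda(\mathcal G)$.
- (E2) For every $\varepsilon>0$ there is $\lambda$ such that, for every $\lambda'$, some finite-state CTBN on $\mathcal G$ of speed $\lambda$ has observed law at distance greater than $1-\varepsilon$ from $\mathcal M_{\lambda'}(\mathcal G')$.

The metric space $\mathcal M_\lambda(\mathcal G)$ is complete. By Baire's theorem, (E1) implies $\mathcal M_\lambda(\mathcal G)\not\subseteq\mathcal M(\mathcal G')$.

**2.2. Theorem.** (i) *If* (2.1) *holds, then $\mathcal M_\lambda(\mathcal G)\subseteq\mathcal M_\lambda(\mathcal G')$ for every $\lambda$.*

(ii) *Assume at least one of the following:*

- (a) *no two nodes in the same district of $\mathcal G$ are doubly linked in $\mathcal G'$;*
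- (b) *one of the families $\mathcal F,\mathcal F'$ consists of disjoint sets;*
- (c) *$\mathrm{pa}=\mathrm{pa}'$, and no member of $\mathcal F'$ properly contains a member of $\mathcal F$.*

*If* (2.1) *fails, then $\mathcal G$ escapes $\mathcal G'$. Hence, under any of* (a)–(c), *condition* (2.1) *is equivalent to $\mathcal M(\mathcal G)\subseteq\mathcal M(\mathcal G')$.*

Assumption (a) holds for every $\mathcal G$ if $\mathcal G'$ has no two-cycles, and also if $\mathcal G'$ has no arrows between confounded nodes. Part (i) is proved in Section 3. Part (ii) rests on the next theorem, proved in Sections 4 and 5.

**2.3. Theorem.** *For arbitrary graphs, each of the following implies that $\mathcal G$ escapes $\mathcal G'$:*

1. *$\mathrm{pa}[v]\not\subseteq\mathrm{pa}'[v]$ for some $v$.*
2. *For some $J$, a non-public member of $\mathcal F/J$ is contained in no member of $\mathcal F'/J$.*
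3. *There is a chain $B_1,\dots,B_r$ with $B_1,\dots,B_{r-1}\in\mathcal F'$ and $B_r$ uncovered.*

*Proof of Theorem* 2.2(ii). Suppose that (2.1) fails but none of the three obstructions occurs. Then some non-public district $\Delta$ contains an uncovered confounded set. Taking $J=\emptyset$ shows that every uncovered set is public.

(a) Two nodes of a public subset of $\Delta$ form a two-cycle in $\mathcal G'$, so they are not confounded there. In particular, no covered set in $\Delta$ is public.

Suppose first that $\Delta$ contains a covered set. By connectedness, a covered set $B$ and an uncovered set $F$ share a node $y$. Put $J=\{y\}$. The member of $\mathcal F/J$ containing $B\cup F$ is not public, so it lies in a member of $\mathcal F'/J$. The latter is the union of the sets of $\mathcal F'$ containing $y$. This is impossible, since $F$ is public and hence no other node of $F$ is confounded with $y$ in $\mathcal G'$.

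Suppose next that all confounded sets in $\Delta$ are uncovered, and thus public. Regard two nodes as adjacent if they share a member of $\mathcal F$. Choose $s,w\in\Delta$ with $\mathrm{pa}[s]\not\subseteq\mathrm{pa}'[w]$ at the least possible distance, and take a shortest path $s=v_0,\dots,v_r=w$. Then $r\ge2$. By minimality, every pair on this path other than $\{s,w\}$ is public, and so is not confounded in $\mathcal G'$.

Put $J=\{v_1,\dots,v_{r-1}\}$. The path lies in a non-public member of $\mathcal F/J$. But the sets of $\mathcal F'$ containing $v_1$ contain no other node of the path. Hence no member of $\mathcal F'/J$ contains both $v_1$ and $s$, a contradiction.

(b) If $\mathcal F$ consists of disjoint sets, then $\Delta$ is itself an uncovered non-public member of $\mathcal F$, which was excluded. If $\mathcal F'$ consists of disjoint sets, then $J=\mathcal O$ shows that $\Delta$ lies in a member of $\mathcal F'$. All its confounded sets are then covered.

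(c) When $\mathrm{pa}=\mathrm{pa}'$, a set is public exactly when $\mathrm{pa}[\cdot]$ is constant on it. Hence a confounded set lies in a non-public district if and only if it ends a chain. Take a chain ending in an uncovered set, and stop it at its first uncovered member. The earlier members belong to $\mathcal F'$ by assumption. This is obstruction 3. ∎

The next corollary is a faithfulness statement for whole models. As in [4], typicality is topological.

**2.4. Corollary.** *For every $\mathcal G$ and $\lambda$ there is a dense $G_\delta$ set of laws $P\in\mathcal M_\lambda(\mathcal G)$ such that, for every $\mathcal G'$ satisfying one of* (a)–(c),
$$P\in\mathcal M(\mathcal G')\quad\text{if and only if (2.1) holds.}$$
*If $\mathcal G$ has no two-cycles, its projection is therefore the least projection without two-cycles that explains $P$. Every other one contains all its arrows and covers all its confounded sets.*

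*Proof.* By Lemma 3.2 below, the models depend only on projections, of which there are finitely many. Remove the closed nowhere dense sets in (E1) for all escaped projections and all integers $\lambda'$. For the last assertion, a district cannot be public if $\mathcal G'$ has no two-cycles. ∎

**2.5. Corollary.** *For arbitrary graphs, $\mathcal M(\mathcal G)=\mathcal M(\mathcal G')$ if and only if $\mathrm{pa}=\mathrm{pa}'$ and the families $\mathcal F,\mathcal F'$ agree after deletion of the districts on which $\mathrm{pa}[\cdot]$ is constant. Otherwise one of the graphs escapes the other.*

*Proof.* Sufficiency is Theorem 2.2(i). If $\mathrm{pa}\ne\mathrm{pa}'$, use obstruction 1. If the remaining families differ, some chain in one of the graphs has a member outside $\mathcal F\cap\mathcal F'$. Stop it at the first such member, say $B_r\in\mathcal F\setminus\mathcal F'$. If $B_r$ is uncovered, obstruction 3 applies. Otherwise $B_r\subsetneq C\in\mathcal F'$, and by maximality of $B_r$ no member of $\mathcal F$ contains $C$. Apply obstruction 3 to $B_1,\dots,B_{r-1},C$ with the graphs interchanged. ∎

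**2.6. Example.** Take three observed nodes, any arrows without two-cycles, and either three pairwise confounders or one common confounder. In all 54 projections every pair is confounded, so they are Markov equivalent in the sense of [15]. By Theorem 2.2 their models are distinct, and are ordered by inclusion of arrows and confounded sets. △

**2.7. Example.** Let $\mathcal G$ have confounded sets $\{1,2\},\{2,3\}$ and no arrows. Let $\mathcal G'$ have the single confounded set $\{2,3\}$ and all arrows except $2\to3$. Nodes 1 and 2 now see the entire observed past, so their confounder might seem unnecessary. Nevertheless $\mathcal G$ escapes $\mathcal G'$. After adding $2\to3$, inclusion holds even with both confounders removed. △

**2.8. Example.** Let $\mathcal G$ have confounded sets $\{1,2\},\{2,3\},\{3,4\}$ and the single arrow $5\to4$. Let $\mathcal G'$ have all arrows except $5\to1$, and let its confounded sets be all pairs in $\{1,2,3,4\}$ except $\{3,4\}$. Condition (2.1) fails, but no obstruction of Theorem 2.3 occurs. We do not know whether inclusion holds. △

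## 3. Reduced processes

A *reduced process* of speed $\lambda$ for $(\mathrm{pa},\mathcal F)$ has only observed nodes. It uses independent random elements $U_F$, $F\in\mathcal F$, called *sources*. Given the sources, node $v$ jumps to state $y$ with an intensity $q_v(t,y)$ depending on the $U_F$ with $v\in F$ and on the past of $\mathbf X_{\mathrm{pa}[v]}$. The total intensity $q_v^+(t)$ is at most $\lambda$.

As in [16, Section 3] and [7], the conditional density of a trajectory is $\prod_vL_v(1)$, where
$$L_v(t)=\prod_{s\le t:\ x_v(s-)\ne x_v(s)}q_v(s,x_v(s))\ \exp\Big[-\int_0^tq_v^+(s)\,\mathrm ds\Big].$$
The reference measure is Lebesgue measure for jump times and counting measure for states. The next lemma is a form of the classical innovation theorem [5].

**3.1. Lemma.** *Suppose that no source used by a node of $\Delta$ is used outside $\Delta$. Without changing the law or the speed, the intensities in $\Delta$ can be replaced by ones that use no sources and depend only on time and the past of $\mathbf X_{\mathrm{pa}[\Delta]}$.*

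*Proof.* Fix a trajectory and put $L=\prod_{v\in\Delta}L_v$. With expectations taken over the sources, $\mathbb EL(1)$ is a factor of the unconditional density. Define
$$\bar q_v(t,y)=\mathbb E[q_v(t,y)L(t-)]\,/\,\mathbb EL(t-),$$
with $0/0=0$. These intensities have the required dependence and bound. At a jump of $v\in\Delta$, the function $\mathbb EL$ is multiplied by $\bar q_v$. Between jumps its derivative is $-\sum_{v\in\Delta}\bar q_v^+\,\mathbb EL$ almost everywhere. Hence $\mathbb EL(1)$ equals the factor formed from $\bar q$. ∎

**3.2. Lemma.** *The set $\mathcal M_\lambda(\mathcal G)$ is the closure of the set of laws of reduced processes of speed $\lambda$. Suppose that a reduced process has finitely many states and source values, and uses the past only through current states. Then its law is a limit of observed laws of finite-state CTBNs on $\mathcal G$ of the same speed.*

*Proof.* In a $\mathcal G$-process, collect the clock, initial state and random draws of a hidden node $h$ in one variable $\xi_h$. Substitute the hidden trajectories recursively. The intensities of $v$ then depend only on the past of $\mathbf X_{\mathrm{pa}[v]}$ and on those $\xi_h$ whose reach contains $v$.

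Assign each $\xi_h$ with nonempty reach to a confounded set containing that reach. If there is none, the reach is a single unconfounded node $v$. The argument of Lemma 3.1 with $\Delta=\{v\}$ removes all such variables. We obtain a reduced process.

Conversely, store $U_F$ in the initial state of a hidden node with reach $F$. Choose a concealed path for every required transmission of a source or an observed trajectory. Give each inner node of this path a register which copies its predecessor at every ring. As the hidden clock rates tend to infinity, the probability that all registers are up to date at every observed ring tends to one. On this event the process can be coupled to coincide with the reduced one. In the finite case, only source values and current states need to be transmitted. ∎

*Proof of Theorem* 2.2(i). Take a reduced process for $\mathcal G$ and apply Lemma 3.1 to every public district. Assign each remaining source to a member of $\mathcal F'$ covering its set. By (2.1), the result is a reduced process for $\mathcal G'$. Now take closures. ∎

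## 4. Games played by jump processes

If intensities are bounded, hidden variables have only limited control over the fine digits of a jump time. We use these digits as random questions.

**Definitions.** A *game* has finitely many rounds. In round $j$ a *challenge* $c_j$ is announced, and a prescribed speaker $v_j\in\mathcal O$ gives an answer from a finite set. Each challenge is uniform on a finite set, possibly a singleton. At a prescribed moment an *input* $z$, a uniform string of bits, is drawn. The rounds before this moment form the *preamble*. The input, the challenges and all sources are independent. The *transcript* consists of the input, challenges and answers.

Fix $I,I'\subseteq\mathcal O$. There are two kinds of strategies.

- An *honest strategy* has finite-valued sources indexed by $\mathcal F$. An answer is a function of the current challenge and the sources whose sets contain the speaker. Speakers in $I$ may also use $z$, once it is drawn.
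- An *imitation* has arbitrary sources indexed by $\mathcal F'$ and by singletons. An answer is a function of all challenges and answers so far and the sources whose sets contain the speaker. Speakers in $I'$ may also use $z$, once it is drawn.

For transcript laws $P,Q$, define the *overlap* $\alpha(P,Q)=\sum\min(P,Q)$.

The pair $(I,I')$ is *revealing* if there is $n$ such that, for every $\varepsilon>0$, some game with $n$ rounds has an honest law $P$ with $\alpha(P,Q)\le\varepsilon$ for all imitation laws $Q$. It is *directly revealing* if these games need no preamble. The alphabets may depend on $\varepsilon$, but $n$ may not.

**4.1. Proposition.** *Let $a\in\mathcal O$, $I=\{v:a\in\mathrm{pa}[v]\}$ and $I'=\{v:a\in\mathrm{pa}'[v]\}$. If $(I,I')$ is revealing, then $\mathcal G$ escapes $\mathcal G'$.*

*Proof.* Fix $\lambda,\lambda'$ and $0<\eta\le1$. Take a game with $n$ rounds and overlap bound $\varepsilon$. Divide $[0,\eta]$ into $n+1$ slots of length $\tau$. In the order of the game, assign one slot to the speaker of each round, and one to $a$ for the input.

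The owner of a slot jumps at rate $\lambda$ until its first jump in that slot. There are no other jumps. Thus each slot contains a jump with probability $\varrho=1-e^{-\lambda\tau}$. Divide the slot into intervals of equal jump probability, indexed by the values of its challenge or input. Given that the jump occurs, the index is uniform. The quantile $\theta_j$ of the jump time within its interval is uniform and independent of the index.

At its jump, the owner appends to its state the index and, in a round, the honest answer. Nodes of $I$ read $z$ from the state of $a$, using a default if it is missing. This is a reduced process of the finite kind in Lemma 3.2.

Call a trajectory on $[0,\eta]$ *regular* if every slot has exactly one jump, made by its owner, which appends the correct index and, in a round, some answer. Regular trajectories are parametrised by $\theta=(\theta_j)$ and a transcript. On this set, the law of our process is
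$$\varrho^{n+1}\,\mathrm d\theta\,P.$$

Consider any reduced process of speed $\lambda'$ for $\mathcal G'$. In its density at a regular trajectory, bound the exponential factors by one and the intensity of the input jump by $\lambda'$. For fixed $\theta$, the intensity in a round, divided by $\lambda'$, is a subprobability distribution of the answer. It uses only information permitted in an imitation. In particular, it can use $z$ only if $a\in\mathrm{pa}'[v_j]$.

Complete these subprobabilities to probabilities and sample them with singleton sources. This defines an imitation law $Q_\theta$. The conditional density of each jump time in our process is at least $\lambda e^{-\lambda\tau}/\varrho$. Hence the competing law is bounded on regular trajectories by
$$D\varrho^{n+1}\,\mathrm d\theta\,Q_\theta,\qquad D=\max(1,\lambda'e^{\lambda\tau}/\lambda)^{n+1}.$$
The distance between the two process laws on $[0,\eta]$ is therefore at least
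$$\varrho^{n+1}(1-D\varepsilon).\tag{4.2}$$
Here $D$ does not depend on the alphabets of the game.

For (E2), take $\eta=1$ and choose $\lambda$ so that $\varrho^{n+1}$ is close to one. Given $\lambda'$, make $D\varepsilon$ small and apply Lemma 3.2.

For (E1), take any reduced process of speed $\lambda$ for $\mathcal G$. Replace its intensities on $[0,\eta]$ by those above, using additional independent sources and $\varepsilon<1/D$. The two processes can be coupled to agree unless an observed clock rings before $\eta$. The law thus changes by at most $|\mathcal O|\lambda\eta$, and by (4.2) it lies outside $\mathcal M_{\lambda'}(\mathcal G')$. This set is closed and $\eta$ is arbitrary, so (E1) follows. ∎

## 5. Certifying hidden variables

For an imitation, let $\mathbb P$ be the joint law of its sources $U$, the input and the challenges. Its *overlap measure* $\nu$ is obtained by weighting $\mathbb P$ with $\min(1,P/Q)$, evaluated at the transcript. Then $\nu\le\mathbb P$, its total mass is $\alpha(P,Q)$, and the transcript distribution under $\nu$ is at most $P$. In particular, identities satisfied by all honest transcripts hold $\nu$-almost everywhere.

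**The basic test.** All matrices below have entries in a field $\mathbb F$ with $p$ elements, where $p$ is a power of two. Suppose that the honest members of a set $S$ share a uniform $2\times k$ matrix $K$, the *key*. The input includes independent uniform matrices $z_1$ of size $k\times\ell$ and $z_0$ of size $2\times\ell$. Fix $s\in S\cap I$. The test consists of the following rounds.

- (T1) Node $s$ announces $A=Kz_1+z_0$.
- (T2) Each $y\in S$ in turn receives a uniform column $c_y\in\mathbb F^k$ and announces $H_y=Kc_y$.

Consider an imitation of a game which has no preamble and begins in this way. Write $c$ for its challenges. A *list of size $N$* assigns to each $2\times\ell$ matrix $A_0$ a set $\mathcal N(A_0)$ of at most $N$ matrices. It may depend on $U$, $c$ and the input, but not on $(z_0,z_1)$. A matrix $K^*=K^*(U,z,c)$ *passes* if
$$K^*\in\mathcal N(A),\qquad K^*z_1+z_0=A,\qquad K^*c_y=H_y\quad(y\in S).$$
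Let $U^S$ collect the sources available to every member of $S$.

**5.1. Lemma.** *Fix $\varepsilon>0$ and a sufficiently large $p$. For every $N$ there are $\ell$ and $\varepsilon'>0$ with the following property. If a measure $\nu\le\mathbb P$ satisfies $\nu(K^*\text{ passes})\ge\varepsilon$, then for some function $\varphi$,*
$$\nu\big(K^*\text{ passes and }K^*=\varphi(U^S,z,c)\big)\ge\varepsilon'.$$
*The lower bound on $p$ depends only on $\varepsilon$ and $|S|$. The numbers $\ell,\varepsilon'$ depend only on $\varepsilon,p,N,|S|$ and a bound on the number of sources. In particular, they do not depend on $k$.*

*Proof.* Put $\delta=\varepsilon/4$.

We first show that a passing matrix is essentially fixed before the challenges. Let
$$\pi(K)=\mathbb P(K^*\text{ passes},\ K^*=K\mid U,z),\qquad \pi_+=\sum_K\pi(K),$$
and let $K^\circ=K^\circ(U,z)$ maximise $\pi$. Run the imitation with two independent copies of $c$ and the same $U,z$. Both runs give the same $A$.

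If both pass with different matrices, then for some $A_0$ the two lists contain matrices $K\ne\tilde K$ such that
$$Kz_1+z_0=A_0,\qquad (K-\tilde K)z_1=0.$$
For fixed $A_0,K,\tilde K$ this has probability at most $p^{-3\ell}$. The lists are independent of $(z_0,z_1)$, so the total probability is at most $N^2p^{-\ell}$. Given $U,z$, the probability that both runs pass with different matrices is
$$\pi_+^2-\sum_K\pi(K)^2\ge(\pi_+-\pi(K^\circ))^2.$$
Consequently $\mathbb P(K^*\text{ passes},\,K^*\ne K^\circ)\le Np^{-\ell/2}$. Choose $\ell$ so that this is at most $\delta$.

Next we show that each member of $S$ can confine $K^\circ$ to a set of bounded size. Put $\eta=\delta/|S|$ and $r=\lceil2/\eta\rceil$, and require $p\ge r^2$. Fix all arguments of the answer of $y$ except $c_y$. Call $K$ *close* if this answer equals $Kc_y$ for at least a fraction $\eta$ of the columns. Two distinct matrices agree on at most a fraction $1/p$ of the columns. There are therefore fewer than $r$ close matrices, since otherwise inclusion–exclusion would give $1\ge r\eta-r^2/(2p)>1$.

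Let $\mathcal L_y$ be the union of the sets of close matrices over all values of the earlier answers. It depends only on $z,c$ and the sources of $y$. Its size is at most $N_1=rp^{2\ell+2|S|}$. As $c_y$ is independent of $U,z$ and the earlier challenges,
$$\mathbb P(H_y=K^\circ c_y,\ K^\circ\notin\mathcal L_y)\le\eta.$$
Thus the event that $K^*$ passes and belongs to every $\mathcal L_y$ has $\nu$-mass at least $\varepsilon/2$. Restrict $\nu$ to this event and normalise it to a probability $\mu$. Then $\mu\le(2/\varepsilon)\mathbb P$.

Finally, put $\Gamma=(U^S,z,c)$ and denote the other sources by $U_1,\dots,U_M$. Entropies and mutual informations are now taken under $\mu$. Each $U_i$ is unavailable to some $y\in S$, so $\mathrm H(K^*\mid U_{-i},\Gamma)\le\log N_1$. Since $\mathbb P$ is a product measure, $\mathrm I(U_i;U_{-i},\Gamma)$ is at most the relative entropy of $\mu$ with respect to $\mathbb P$, which is at most $\log(2/\varepsilon)$. The chain rule gives
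$$\begin{aligned}
\mathrm H(K^*\mid\Gamma)&=\sum_i\mathrm I(U_i;K^*\mid U_1,\dots,U_{i-1},\Gamma)\\
&\le\sum_i\mathrm I(U_i;K^*,U_{-i},\Gamma)\le M\log(2N_1/\varepsilon).
\end{aligned}$$
By Jensen's inequality, a conditional mode $\varphi(\Gamma)$ equals $K^*$ with $\mu$-probability at least $(\varepsilon/(2N_1))^M$. Multiplying by $\varepsilon/2$ gives $\varepsilon'$. ∎

**Merging confounded sets.** The first application yields obstruction 2.

**5.2. Proposition.** *Let $S\in\mathcal F/J$ be contained in no member of $\mathcal F'/J$. If there are $s\in S\cap I$ and $w\in S\setminus I'$, then $(I,I')$ is revealing. If $J=\emptyset$, it is directly revealing.*

*Proof.* Give each set $F$ in the class forming $S$ an independent uniform key $K_F$, and choose a spanning tree of this class. In the preamble, for each tree edge $\{F_1,F_2\}$, a node of $F_1\cap F_2\cap J$ announces $K_{F_1}-K_{F_2}$. For $J=\emptyset$ the preamble is empty.

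Each $y\in S$ then plays the basic test with the key of a fixed set of the class containing $y$. In the last round $w$ announces its key.

Condition on the answers in the preamble. The key $K$ of $s$ is still uniform, and the key of $y$ is $K+D_y$ with $D_y$ known. Subtracting $D_yc_y$ and $D_w$ from the corresponding answers is a public relabelling. We may thus assume that all honest nodes use $K$.

For an imitation, the conditioning event is an intersection of events, each involving the sources of one node of $J$. Group together sources that are connected through nodes of $J$. These groups remain independent after conditioning. Treat each as a single source, available to the union of its sets. By assumption, none is available to all of $S$.

Suppose that the conditional overlap exceeds $\varepsilon$. Let $K^*$ be the last answer. Let $\mathcal N(A_0)$ contain the last answers that $w$ would give after $A_0$, as $(H_y)$ ranges over all values. Since $w\notin I'$, this is a list of size $p^{2|S|}$. Under the overlap measure, $K^*$ passes almost everywhere.

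Lemma 5.1 now gives $\nu(K^*=\varphi(z,c))\ge\varepsilon'$. This event depends only on the transcript, and its honest probability is $p^{-2k}$. For large $k$ we have a contradiction.

Thus all conditional overlaps are at most $\varepsilon$. Since $\min(aP,bQ)\le(a+b)\min(P,Q)$ for $a,b\ge0$, the unconditional overlap is at most $2\varepsilon$. ∎

**A source as an input.** For obstruction 3 we use a key shared by $B$ as the input of a further game. An imitation must be prevented from changing this key afterwards, and from using the extra answers to connect its other sources.

**5.3. Proposition.** *Let $B\in\mathcal F\cap\mathcal F'$, $s\in B\cap I$ and $w\in B\setminus I'$. If $(B,B)$ is directly revealing, then so is $(I,I')$.*

*Proof.* *Constants.* Fix $\varepsilon>0$ and put $\delta=\varepsilon/10$. Choose $p\ge1/\delta$ large enough for Lemma 5.1 with $S=B$ and $\varepsilon/2$. Put $N=p^{2|B|+2}/\delta$, obtain $\ell$ and $\varepsilon'\le1$ from that lemma, and set $\kappa=p^{\ell+|B|}$.

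Choose an *inner game* for $(B,B)$, without preamble, whose honest law $\tilde P$ has overlap at most $(\varepsilon')^2/(8\kappa)$ with every imitation. Adding unused bits, we may take its input to be uniform on $\mathbb F^m$. The bound is preserved, as one sees by conditioning on these bits. Let $Y$ be the number of its possible answer sequences. Choose integers $n_0,L$ with
$$n_0\ge p^{2\ell}/\delta^2,\qquad Yp^{2\ell+2|B|+1-L}\le\delta.$$

*The game.* Put $k=m+L$. Write the key as $K=(\beta\mid\rho)$, with blocks of $m$ and $L$ columns. Subscripts 1 and 2 on $K,\beta,\rho,V$ denote rows. Besides $z_0,z_1$, the input contains independent uniform matrices $g_i$ of size $m\times L$ and $h_i$ of size $2\times L$, for $i\le n_0$. Put $\Lambda_i(K)=\beta g_i+\rho$. This linear map acts on each row separately.

After (T1) and (T2), the game continues as follows.

- (T3) Node $s$ receives a uniform $i\le n_0$ and announces $V=\Lambda_i(K)+h_i$.
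- (T4) Node $w$ receives a uniform $\gamma\in\mathbb F$ and announces $R=K_1+\gamma K_2$.
- The inner game is played with input $b=\beta_2$ and fresh sources.
- (T5) Node $w$ announces $K_2$.

The number of rounds does not depend on $\varepsilon$. Suppose that some imitation has overlap greater than $\varepsilon$, and let $\nu$ be its overlap measure.

*Extracting a key.* Given the situation before (T4), call $\gamma$ *valid* if the answer $R$ that $w$ would give to it satisfies
$$Rz_1=(1,\gamma)(A-z_0),\qquad Rc_y=(1,\gamma)H_y\quad(y\in B),\qquad \Lambda_i(R)=(1,\gamma)(V-h_i).$$
The actual $\gamma$ is valid $\nu$-almost everywhere. The $\mathbb P$-probability that it is the only valid value is at most $1/p\le\delta$. Discard this event, and let $\gamma'$ be the first other valid value in a fixed ordering.

There is a unique matrix $K^*$ for which $(1,\gamma)K^*$ and $(1,\gamma')K^*$ are the two answers. It satisfies the equations of (T1)–(T4).

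*Constructing a list.* Fix $U$, $(c_y)$, $i$ and $A_0$. Every choice of $(H_y)$, $V$ and two distinct values $\gamma,\gamma'$ determines a matrix $\Xi$ from the two answers of $w$ in the same way. This matrix does not depend on the input, because $w\notin I'$. Let $\mathcal N_i(A_0)$ consist of those $\Xi$ which satisfy $\Lambda_i(\Xi)+h_i=V$ for the value $V$ used to define them.

There are at most $p^{2|B|+2L+2}$ choices, and each satisfies this equation with probability $p^{-2L}$. By Markov's inequality, $|\mathcal N_i(A_0)|>N$ has probability at most $\delta$.

These events are independent for different $i$. By Chebyshev's inequality, their proportion exceeds $2\delta$ for some $A_0$ with probability at most $p^{2\ell}/(n_0\delta)\le\delta$. The actual $i$ is independent of $U,z,(c_y)$, which determine $A$. Hence
$$\mathbb P(|\mathcal N_i(A)|>N)\le3\delta.$$
Discard this event too, and replace all oversized sets by empty ones. We have a list of size $N$, and $K^*$ passes on what remains.

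*The last answer.* Write the answer in (T5) as $(\hat b\mid\hat\rho)$. Under $\nu$, its image by $\Lambda_i$ is the second row of $V-h_i$. Therefore
$$\Lambda_i(K^*)+h_i=V,\qquad (\hat b-\beta_2^*)g_i=\rho_2^*-\hat\rho.$$
For fixed $U$ and challenges, both $K^*$ and the last answer are determined by $A,(H_y),V,\gamma'$ and the inner answers. There are at most $Yp^{2\ell+2|B|+2L+1}$ choices. For each choice with $\hat b\ne\beta_2^*$, the two equations have probability $p^{-3L}$. Thus we may discard the case $\hat b\ne\beta_2^*$ at a cost of at most $\delta$.

The remaining $\nu$-mass is at least $\varepsilon/2$. Apply Lemma 5.1 to its marginal for the game stopped after (T4). Since $B\in\mathcal F'$, the only source available to all of $B$ is $U_B$. We obtain a measure $\nu_0\le\nu$ of mass at least $\varepsilon'$ under which
$$K^*=\varphi(U_B,z,c),\qquad \hat b=\beta_2^*,$$
and $K^*$ satisfies (T1)–(T4). Here $c$ contains no inner challenges.

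*Imitating the inner game.* Let $T$ be the transcript up to (T4), including $z$. Let $T^\circ,b^\circ$ be the values of $T,b$ given by the honest formulas with key $\varphi(U_B,z,c)$. Under $\nu_0$ we have $(T,\hat b)=(T^\circ,b^\circ)$.

Under $\mathbb P$, conditioning on $(T^\circ,b^\circ)=(t,b)$ fixes $z,c$ and changes the law of $U_B$ only. The sources stay independent. For fixed $t$, this gives an imitation $Q_t$ of the inner game. The members of $B$, who know $b$, generate $U_B$ from its conditional law using their common source. If the condition has probability zero, they use any law. All nodes then apply their original answer functions with history $t$.

Let $\pi(t,b)$ be the $\mathbb P$-law of $(T^\circ,b^\circ)$, and let $e$ denote the inner challenges and answers. The distribution of $(T,\hat b,e)$ under $\nu_0$ is at most $\pi(t,b)Q_t(e\mid b)$.

We also bound it using the honest law. Given $z,c$, the honest pair $(R,V_2)$ is uniform and independent of $b$. Once it is fixed, the first rows of $A,H_y,V$ are determined by their second rows. What remains of $T$ consists of $\ell+|B|$ affine functions of $b$. Hence
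$$P(t,b)\le\kappa\,\omega(t,b),\qquad\text{where }\ \omega(t,b)=P(t)p^{-m}.$$
Together, the two bounds give
$$\nu_0(t,b,e)\le\min\{\pi(t,b)Q_t(e\mid b),\ \kappa\,\omega(t,b)\tilde P(e\mid b)\}.$$

Put $D=2\kappa/\varepsilon'$. The pairs $(t,b)$ with $\pi>D\omega$ have $\omega$-measure at most $1/D$, so they carry $\nu_0$-mass at most $\varepsilon'/2$. Summing over the other pairs yields
$$\frac{\varepsilon'}2\le D\sum_tP(t)\,\alpha(\tilde P,Q_t)\le\frac{\varepsilon'}4,$$
a contradiction. ∎

*Proof of Theorem* 2.3. In each case we find a node $a$ whose pair $(I,I')$ in Proposition 4.1 is revealing.

In case 1, choose $a\in\mathrm{pa}[v]\setminus\mathrm{pa}'[v]$ and let $v$ announce the input. For an input of $k$ bits, every imitation has overlap at most $2^{-k}$.

In case 2, the non-public set contains nodes $s,w$ with some $a\in\mathrm{pa}[s]\setminus\mathrm{pa}'[w]$. Apply Proposition 5.2.

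In case 3, we may assume $r\ge2$, since $r=1$ falls under case 2. For $j\ge2$, the set $B_j$ has a node in $B_{j-1}$ and, by maximality, a node outside it. Proposition 5.2 with $J=\emptyset$ and $S=B_r$ shows that $(B_{r-1},B_{r-1})$ is directly revealing. Repeated use of Proposition 5.3 gives the same for $(B_1,B_1)$. Finally, choose $s,w\in B_1$ and $a\in\mathrm{pa}[s]\setminus\mathrm{pa}'[w]$, and apply Proposition 5.3 once more. ∎
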